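# The Exact Rate Region for Distributed Computation of Almost All Large-Alphabet Functions of Moderately Dependent Sources

Claude

*Autonomous unpublished manuscript*

**Abstract.** Two encoders separately compress correlated sources, and a decoder must compute a function of them within a tolerance $\epsilon\ge 0$. For finite sources with full support, we give a sufficient condition under which the hypergraph-based codes of Basu, Seo, and Varshney achieve the entire rate region. The condition weighs the dependence of the sources against the probability that a random subtable of the function can be mistaken for another subtable. As a consequence, for all but a vanishing fraction of the $m$-valued functions on $q\times q$ alphabets, with $2\le m\le q$ and $q\to\infty$, the rate region is exactly the Slepian-Wolf region. This holds simultaneously for all sources whose conditional distributions are within $c\log m$ of one another in relative entropy and of the uniform distribution in Rényi divergence of order two. Here $c$ is a small absolute constant, and for $m=q$ it cannot exceed one. When $m$ exceeds an absolute constant, the class contains almost every source. Under similar dependence bounds, we obtain exact regions for randomly perturbed real functions, for explicit polynomials, and for random functions with more than two encoders.

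## I. Introduction

A system that collects data from separate terminals often needs only a function of the data, and only to limited accuracy. The basic question is how much communication this saves. With one encoder and side information at the decoder, the answer is known [2], [3]. With two encoders it is open, even for exact computation.

Basu, Seo, and Varshney [1] studied this question under maximal distortion, which accepts a reconstruction exactly when it lies within $\epsilon$ of the function value. Their encoders describe hyperedges, which are sets of source symbols that need not be told apart. They proved that this scheme attains the Berger-Tung sum rate, and that it is optimal for independent sources. Its optimality for correlated sources remained open.

The scheme is not always optimal, because linear codes can convey a modulo sum without conveying its terms [4]. Han and Kobayashi [5] showed that very little structure is needed for such a gain. If the table of a function has two equal entries in different rows and columns, then Slepian-Wolf coding is suboptimal for some source. A converse for a typical function must therefore exclude every way of exploiting such coincidences, at every blocklength.

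We prove such a converse. The results assume finite alphabets and full support, and they use a measure $\Lambda\ge1$ of source dependence given in Def. 2.

- If the function is *identifiable* (Def. 3) and $\log\Lambda$ is small compared with its identifiability parameters, hypergraph-based coding achieves the rate region exactly (Thm. 1). This contains the result of [1] for independent sources.
- For almost every $m$-valued function on $q\times q$ alphabets, with $2\le m\le q$ and $q\to\infty$, the rate region is the Slepian-Wolf region for all sources with $\Lambda\le m^{c}$. Here $c$ is a small absolute constant. Analogous statements hold for positive tolerance and for more encoders (Thm. 2, Cor. 1).
- For $m=q$ the conclusion fails at $\Lambda=5q$, so the admissible dependence is polynomial in $q$ (Prop. 1).
- Polynomials with an invertible coefficient matrix and no affine symmetry are explicit examples, over large finite fields and on fine real grids (Thm. 3).

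The converse draws two independent samples from the decoder's posterior. If the decoder has not learned the sources, the two samples differ but have nearly the same function values. We show that the encoders could imitate the second sample without communicating, at a cost in relative entropy proportional to the *number of positions where the samples differ*. Identifiability forces a larger cost per differing position. Since both bounds scale with that number rather than with the blocklength, the fraction of differing positions must vanish. This is why the result is exact.

### A. Related Literature

Han and Kobayashi [5] characterized the functions whose rate region equals the Slepian-Wolf region [6] for *every* positive source. Extensions to other source classes and more encoders appear in [7], [8]. Almost every function considered here violates their condition.

Ahlswede and Csiszár [9] showed that answering a question about two source blocks is often as costly as reproducing them. Our results have the same flavor. Our random table, however, is drawn once and then applied to every symbol as the blocklength grows, so a union bound over codes is not available.

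Exact regions are known for partially invertible functions [10] and under conditional independence assumptions [11]. For modulo sums, Nair and Wang [12] gave sufficient conditions for the optimality of known schemes. Tsujino and Watanabe [13] recently determined exactly when Slepian-Wolf coding is optimal for the binary sum. Chen, Sun, and Xu [14] proved that the Berger-Tung bound [15] is tight at low distortion when the decoder must reproduce both sources. Yuan et al. [16] solved approximate computing for full-support sources under an additional constraint of constant decoding locality. To our knowledge, no earlier result gives the unconstrained region for a typical symbolwise function on an open set of correlated sources.

Several ingredients are borrowed. The change of measure is in the spirit of parallel repetition [17]. The passage from one pair of sequences to a grid follows the entropy proof of Sidorenko's inequality for complete bipartite graphs [18]. Inequality (3) is the pairwise-divergence bound for mixtures in [19]. The conditioning in App. A goes back to Kaspi [20]. Prop. 1 is a quantitative form of the construction in [5].

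### B. Organization

Sec. II gives the problem and definitions. Sec. III proves the converse. Sec. IV treats random functions, and Sec. V treats polynomials. Sec. VI concludes.

## II. Formulation and Definition

### A. Problem Formulation

Let $(X_t,Y_t)$, $t=1,\dots,n$, be i.i.d. with a strictly positive pmf $p$ on a finite set $\mathcal X\times\mathcal Y$. Bold letters denote sequences of length $n$, and logarithms are natural. The function $f$ maps $\mathcal X\times\mathcal Y$ to a normed space.

A code has messages $M_1=\phi_1(\mathbf X)$ and $M_2=\phi_2(\mathbf Y)$, taking at most $e^{nR_1}$ and $e^{nR_2}$ values. The reconstruction $\mathbf Z$ is a function of $M=(M_1,M_2)$. As in [1], the expected maximal distortion is
$$\delta=\frac1n\sum_{t=1}^n\mathbb P\big[\|f(X_t,Y_t)-Z_t\|>\epsilon\big].$$
The rate region $\mathcal R[\epsilon]$ is the closure of the set of rate pairs for which some sequence of codes has $\delta\to0$. Exact computation is the case $\epsilon=0$. The Slepian-Wolf region $\mathcal R_{\mathsf{SW}}$ is given by $R_1\ge H(X|Y)$, $R_2\ge H(Y|X)$, and $R_1+R_2\ge H(X,Y)$.

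### B. Definitions

Hyperedges $w_1\subseteq\mathcal X$ and $w_2\subseteq\mathcal Y$ are *compatible* if $f(w_1\times w_2)$ lies in a closed ball of radius $\epsilon$.

**Definition 1.** The hypergraph region $\mathcal R_{\mathsf G}[\epsilon]$ is the closure of the set of rate pairs satisfying
$$R_1\ge I(X;W_1|W_2,Q),\quad R_2\ge I(Y;W_2|W_1,Q),\quad R_1+R_2\ge I(X,Y;W_1,W_2|Q)$$
for some law $p_{XY}\,p_Q\,p_{W_1|XQ}\,p_{W_2|YQ}$ under which, almost surely, $X\in W_1$, $Y\in W_2$, and $W_1,W_2$ are compatible.

For each value of $Q$, the hyperedges in use form an $\epsilon$-characteristic hypergraph pair in the sense of [1]. We allow the pair to depend on $Q$. The Berger-Tung theorem gives $\mathcal R_{\mathsf G}[\epsilon]\subseteq\mathcal R[\epsilon]$, see [15] and [1, Thm. 5].

Now fix *label* maps $x\mapsto\bar x$ and $y\mapsto\bar y$, and positive reference pmfs $\mu_1$ on $\mathcal X$ and $\mu_2$ on $\mathcal Y$. The labels are the part of the sources that the decoder will be shown to recover. In the *plain setting*, every symbol is its own label and $\mu_1,\mu_2$ are uniform.

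**Definition 2.** The class $\mathcal P(\Lambda)$ consists of the positive pmfs $p$ satisfying the following conditions, together with the same conditions with the two sources exchanged.

- The pmf $p(\cdot|x)$ depends on $x$ only through $\bar x$.
- For all $x,x'$,
$$D\big(p(\cdot|x)\,\|\,p(\cdot|x')\big)\le\log\Lambda,\qquad \sum_y\frac{p(y|x)^2}{\mu_2(y)}\le\Lambda. \tag{1}$$

The first condition and its counterpart say that
$$p(x,y)=p(\bar x,\bar y)\,p(x|\bar x)\,p(y|\bar y). \tag{2}$$
In the plain setting this is automatic, and $\mathcal P(\Lambda)$ contains every pmf with $\max p/\min p\le\sqrt\Lambda$.

Two cells $(x,y)$ and $(x',y')$ *match* if $\|f(x,y)-f(x',y')\|\le2\epsilon$. An $N_1\times N_2$ *grid* is a list of rows $x_1,\dots,x_{N_1}$ and columns $y_1,\dots,y_{N_2}$, with repetitions allowed. A *copy* of it is a grid $(x_i';y_j')$ such that $(x_i,y_j)$ matches $(x_i',y_j')$ for all $i,j$.

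**Definition 3.** Let $0<\gamma<1$ and $\sigma>0$. A grid is *ambiguous* if it has a copy in which at least $\gamma N_1/8$ rows or at least $\gamma N_2/8$ columns have changed label. The function $f$ is *$(\gamma,\sigma)$-identifiable* at tolerance $\epsilon$ if it has the following two properties.

- (Row property) Whenever $\bar x\ne\bar x'$, the set
$$\mathcal A(x,x')=\{y:(x,y)\text{ matches }(x',y')\text{ for some }y'\text{ with }\bar y'=\bar y\}$$
has $\mu_2$-measure at most $\alpha:=\min\{1-\gamma,e^{-\sigma}\}$. The same holds with rows and columns exchanged.
- (Grid property) For some $N_1,N_2$, a grid drawn from $\mu_1^{N_1}\times\mu_2^{N_2}$ is ambiguous with probability at most $\tau:=\min\{2^{-8/\gamma},e^{-\sigma N_1N_2}\}$.

**Example 1.** In the plain setting, $x+y \bmod q$ is not identifiable, since every grid has the copy $(x_i+1;y_j-1)$.

**Example 2.** If both label maps are constant, every function is identifiable. If $\mu_1,\mu_2$ are the source marginals, an independent source belongs to $\mathcal P(1)$.

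## III. Distributed Coding for Identifiable Functions

### A. Rate Region

**Theorem 1.** *Let $f$ be $(\gamma,\sigma)$-identifiable at tolerance $\epsilon$, and let $p\in\mathcal P(\Lambda)$ with $\log\Lambda\le\gamma\sigma/200$. Then the following hold.*

*(i) Every sequence of codes with $\delta\to0$ satisfies $H(\bar{\mathbf X},\bar{\mathbf Y}|M)=o(n)$.*

*(ii) $\mathcal R[\epsilon]=\mathcal R_{\mathsf G}[\epsilon]$. If every symbol is its own label, this region is $\mathcal R_{\mathsf{SW}}$.*

By Example 2, the theorem contains [1, Prop. 2]. We prove (i) in this section and deduce (ii) in App. A.

Fix a sequence of codes with $\delta\to0$ and put $L=\log\Lambda$. We repeatedly use the variational inequality: if $\mathbb E_{P'}e^G\le1$, then $\mathbb E_PG\le D(P\|P')$.

### B. Two Samples from the Posterior

We first show that each label sequence can be decoded when the other source is given.

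**Lemma 1.** *$H(\bar{\mathbf X}|M_1,\mathbf Y)=o(n)$ and $H(\bar{\mathbf Y}|M_2,\mathbf X)=o(n)$.*

*Proof.* Let $U_t=(M_1,(Y_s)_{s\ne t})$. Then $U_t-X_t-Y_t$ is a Markov chain, and $Z_t$ is a function of $(U_t,Y_t)$. Given $U_t=u$, let $x^*$ be a most likely value of $X_t$.

If $\bar x\ne\bar x^*$, the row property gives a $y$ such that $(x,y)$ and $(x^*,y)$ do not match. The decoder errs on at least one of these cells. Its conditional error probability is therefore at least $\mathbb P[X_t=x|u]\min p$.

Summing over $x$ and averaging over $u$ and $t$, the estimate $\bar x^*$ has average error probability at most $|\mathcal X|\delta/\min p$. Fano's inequality gives the first claim, and the second is symmetric. ∎

Let $(\mathbf X',\mathbf Y')$ be a conditionally independent copy of $(\mathbf X,\mathbf Y)$ given $M$. Both pairs produce the same reconstruction. Hence the expected number of positions where $(X_t,Y_t)$ and $(X_t',Y_t')$ do not match is at most $2n\delta$. With $d_H$ denoting Hamming distance, put
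$$d_1=\mathbb E\,d_H(\bar{\mathbf X},\bar{\mathbf X}'),\qquad d_2=\mathbb E\,d_H(\bar{\mathbf Y},\bar{\mathbf Y}').$$

Write $A=(\mathbf X,\mathbf X')$ and $B=(\mathbf Y,\mathbf Y')$, and let $\nu$ be their joint law. Let $k_1$ be the conditional law of $\mathbf X'$ given $\mathbf X$, and $k_2$ that of $\mathbf Y'$ given $\mathbf Y$. The law
$$\rho=p^n(\mathbf x,\mathbf y)\,k_1(\mathbf x'|\mathbf x)\,k_2(\mathbf y'|\mathbf y)$$
describes encoders that each generate their half of the second sample locally.

**Lemma 2.** *$\Delta:=D(\nu\|\rho)\le L(d_1+d_2)+o(n)$.*

*Proof.* We have $\Delta=H(\mathbf X'|\mathbf X)+H(\mathbf Y'|\mathbf Y)-H(\mathbf X',\mathbf Y'|M)$. Since $(\bar{\mathbf X},M_1)$ is a function of $\mathbf X$,
$$H(\mathbf X'|\mathbf X)\le H(\bar{\mathbf X}'|\bar{\mathbf X},M_1)+H(\mathbf X'|\bar{\mathbf X}',M_1),$$
and likewise for $\mathbf Y$. By (2),
$$H(\mathbf X',\mathbf Y'|M)\ge H(\mathbf X',\mathbf Y'|\bar{\mathbf X}',\bar{\mathbf Y}',M)=H(\mathbf X'|\bar{\mathbf X}',M_1)+H(\mathbf Y'|\bar{\mathbf Y}',M_2).$$
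Thus $\Delta\le H(\bar{\mathbf X}'|\bar{\mathbf X},M_1)+H(\bar{\mathbf Y}'|\bar{\mathbf Y},M_2)$. By symmetry, it suffices to bound the first term by $Ld_1+o(n)$.

Let $P(\mathbf a|m_1)$ be the posterior of $\bar{\mathbf X}$ given $M_1=m_1$. Where it is positive, define
$$S(\mathbf a,m_1)=\sum_{\mathbf a'}\frac{P(\mathbf a'|m_1)}{P(\mathbf a|m_1)}\,e^{-Ld_H(\mathbf a,\mathbf a')}.$$
The Markov chain $M_1-\bar{\mathbf X}-\mathbf Y$ gives
$$-\log P(\mathbf a|m_1,\mathbf y)=\log\sum_{\mathbf a'}\frac{P(\mathbf a'|m_1)}{P(\mathbf a|m_1)}\exp\Big(-\sum_t\log\frac{p(y_t|a_t)}{p(y_t|a_t')}\Big).$$
Average over $\mathbf y\sim p^n(\cdot|\mathbf a)$. The log-sum-exp function is convex, and by (1) the inner sum has mean at most $Ld_H(\mathbf a,\mathbf a')$. So the average is at least $\log S(\mathbf a,m_1)$, and Lemma 1 gives
$$\mathbb E\log S(\bar{\mathbf X},M_1)\le H(\bar{\mathbf X}|M_1,\mathbf Y)=o(n). \tag{3}$$

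The terms of $S$, divided by $S$, form a pmf in $\mathbf a'$. Entropy is at most cross-entropy, so
$$H(\bar{\mathbf X}'|\bar{\mathbf X},M_1)\le\mathbb E\log S(\bar{\mathbf X},M_1)+Ld_1+\mathbb E\log\frac{P(\bar{\mathbf X}|M_1)}{P(\bar{\mathbf X}'|M_1)}.$$
The last term is zero because $(\bar{\mathbf X}',M_1)$ and $(\bar{\mathbf X},M_1)$ have the same law. ∎

### C. Recovery of the Labels

*Proof of Thm. 1(i).* The assumptions are symmetric, so for each $n$ we may suppose $d:=d_1\ge d_2$. It suffices to prove $d=o(n)$. Indeed, $(\bar{\mathbf X}',\bar{\mathbf Y}')$ is a randomized estimate of the labels from $M$, and Fano's inequality then gives (i).

*Step 1: A product reference law.* The positions where the labels of $\mathbf X$ and $\mathbf X'$ differ may depend on $\mathbf X$ in an arbitrary way. We therefore select positions using a further sample. Let $A^0=(\mathbf X^0,\mathbf X^{0\prime})$ be a conditionally independent copy of $A$ given $B$, and set
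$$T=\{t:\bar X^0_t\ne\bar X^{0\prime}_t\},\qquad \mathbb E|T|=d.$$
The law of $(A^0,A,B)$ is $\nu_3=\nu(b)\nu(a^0|b)\nu(a|b)$. Define $\rho_3$ from $\rho$ in the same way. Since $\nu$ and $\rho$ have the same $B$-marginal, $D(\nu_3\|\rho_3)=2\Delta$.

Under $\rho_3$ and given $A^0$, the pairs $(X_t,Y_t)$ are independent with laws $p(y|X^0_t)\,p(x|y)$. The sequences $\mathbf X',\mathbf Y'$ are then drawn from $k_1,k_2$. Let $\pi$ be the same law, except that $(X_t,Y_t)\sim\mu_1\times\mu_2$ for $t\in T$. Then
$$\Delta_*:=D(\nu_3\|\pi)=2\Delta+\mathbb EG_1+\mathbb EG_2+2Ld,$$
where
$$G_1=\sum_{t\in T}\log\frac{p(Y_t|X_t^0)}{\Lambda\,\mu_2(Y_t)},\qquad G_2=\sum_{t\in T}\log\frac{p(X_t|Y_t)}{\Lambda\,\mu_1(X_t)}.$$
By (1), $\mathbb E_{\rho_3}[e^{G_1}|A^0]\le1$ and $\mathbb E_{\rho_3}[e^{G_2}|A^0,\mathbf Y]\le1$. The variational inequality gives $\mathbb EG_i\le2\Delta$. With Lemma 2,
$$\Delta_*\le6\Delta+2Ld\le14Ld+o(n). \tag{4}$$

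Let $K_1$ count the $t\in T$ with $Y_t\in\mathcal A(X_t^0,X_t^{0\prime})$, and let $K_2$ count the $t\in T$ with $\bar Y'_t\ne\bar Y_t$. If $t\in T$ is counted by neither, then $(X^0_t,Y_t)$ does not match $(X^{0\prime}_t,Y'_t)$. Since $(A^0,B)$ has law $\nu$,
$$d\le\mathbb EK_1+\mathbb EK_2+2n\delta. \tag{5}$$

*Step 2: The row property bounds $K_1$.* Put $s=\frac12\log(1/\alpha)\ge\sigma/2$. Then
$$\mathbb E_\pi[e^{sK_1}|A^0]\le\big(1+\alpha(e^s-1)\big)^{|T|}\le e^{\alpha se^s|T|}=e^{s\sqrt\alpha\,|T|}.$$
As $\sqrt\alpha\le1-\gamma/2$, the variational inequality gives
$$\mathbb EK_1\le(1-\gamma/2)\,d+2\Delta_*/\sigma. \tag{6}$$

*Step 3: The grid property bounds $K_2$.* Let $\Omega=(A^0,(Y_t)_{t\notin T})$. Under $\pi$, the variables $A$ and $B$ are conditionally independent given $\Omega$.

Draw $(\Omega,B)$ according to $\nu_3$. Then draw $A^1,\dots,A^{N_1}$ independently from the $\nu_3$-conditional law of $A$ given $(\Omega,B)$. By the chain rule, $\Delta_*$ is the sum of a nonnegative term for $(\Omega,B)$ and a nonnegative term for $A$ given $(\Omega,B)$. The new law repeats the second term $N_1$ times. Its divergence from $\pi_\Omega\,\pi_{B|\Omega}\,\pi_{A|\Omega}^{\otimes N_1}$ is therefore at most $N_1\Delta_*$.

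Now discard $B$, and draw $B^1,\dots,B^{N_2}$ independently from the conditional law of $B$ given $(\Omega,A^1,\dots,A^{N_1})$. By the same argument, the resulting law has divergence at most $N_1N_2\Delta_*$ from
$$\Pi=\pi_\Omega\,\pi_{A|\Omega}^{\otimes N_1}\,\pi_{B|\Omega}^{\otimes N_2}.$$
Moreover, every triple $(\Omega,A^i,B^j)$ has the law of $(\Omega,A,B)$ under $\nu_3$.

Each position $t$ now carries a grid $(X_t^i;Y_t^j)$ and a primed grid $(X_t^{i\prime};Y_t^{j\prime})$. Let $K_3$ count the $t\in T$ whose unprimed grid is ambiguous. Under $\Pi$ and given $\Omega$, the unprimed grids at positions in $T$ are i.i.d. with law $\mu_1^{N_1}\times\mu_2^{N_2}$. Hence $\mathbb E_\Pi[\tau^{-K_3}2^{-|T|}]\le1$, and
$$\mathbb EK_3\le\frac{N_1N_2\Delta_*+d\log2}{\log(1/\tau)}\le\frac{\Delta_*}{\sigma}+\frac{\gamma d}{8}.$$

The expected number of positions where the primed grid is not a copy of the unprimed one is at most $2N_1N_2n\delta$. At any other position with an unambiguous grid, the fraction of columns that change label is less than $\gamma/8$. The sum of these fractions over all $t\in T$ has mean $\mathbb EK_2$. Therefore
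$$\mathbb EK_2\le\gamma d/8+\mathbb EK_3+2N_1N_2n\delta\le\gamma d/4+\Delta_*/\sigma+o(n). \tag{7}$$

*Step 4: Conclusion.* Combining (4)–(7),
$$\frac{\gamma d}{4}\le\frac{3\Delta_*}{\sigma}+o(n)\le\frac{42L}{\sigma}\,d+o(n)\le0.21\,\gamma d+o(n).$$
Thus $d=o(n)$. ∎

## IV. Almost All Functions

### A. Random Tables

We now verify identifiability when the table of label pairs has independent entries. The entries need not have the same distribution, and the function may differ from the table by any sufficiently small perturbation. Put $c=10^{-8}$. We have not tried to optimize this constant.

**Theorem 2.** *Fix $K\ge1$. Let the two label sets have sizes $q_1,q_2\in[q,q^K]$, and let $1/q\le\theta\le1/2$ and $r\ge0$. Let the entries $g(a,b)$, indexed by label pairs, be independent and satisfy*
$$\mathbb P[\|g(a,b)-z\|\le r]\le\theta\quad\text{for all }z.$$
*With probability $1-o(1)$ as $q\to\infty$, the conclusions of Thm. 1 hold simultaneously for*

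- *all $f$ and $\epsilon$ with $2\epsilon+2\max_{x,y}\|f(x,y)-g(\bar x,\bar y)\|\le r$,*
- *all reference pmfs under which the labels are uniform, and*
- *all $p\in\mathcal P(\theta^{-c})$.*

*The $o(1)$ term depends only on $q$ and $K$.*

*Proof.* Put $\ell=\log(1/\theta)$. We show that, with probability $1-o(1)$, every such $f$ is identifiable with $\gamma=2/5$ and $\sigma=10^{-5}\ell$. This suffices because $c\ell\le\gamma\sigma/200$. Call two entries of $g$ *close* if their distance is at most $r$. Matching cells of $f$ have close entries of $g$, so we may work with labels only.

For two distinct rows of $g$, the events of being close in the various columns are independent, each with probability at most $\theta$. By Hoeffding's inequality and a union bound, with probability $1-o(1)$ every pair of rows is close in a fraction at most $\theta+q^{-1/3}$ of the columns. The same holds with rows and columns exchanged. For large $q$,
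$$\theta+q^{-1/3}\le\min\{3/5,\,2\theta^{1/3}\}\le\theta^{1/9}.$$
This gives the row property.

For the grid property, take
$$N_1=\lceil1000\log q_2/\ell\rceil,\qquad N_2=\lceil1000\log q_1/\ell\rceil.$$
Call a grid of labels *spread* if at most $N_1/40$ rows and at most $N_2/40$ columns repeat an earlier one.

Fix a spread grid, and a second grid that differs from it in at least $N_1/20$ rows or at least $N_2/20$ columns. Discard the repeated rows and columns of the first grid. At least $N_1N_2/80$ distinct cells remain that differ from their partners in the second grid. Draw an arc from each such cell to its partner.

This graph has no loops, and every vertex has out-degree at most one. Its cycles are disjoint and have length at least two. Deleting one arc from each cycle leaves a forest with at least $N_1N_2/160$ edges. By removing leaves one at a time, we see that all these edges join close entries with probability at most $\theta^{N_1N_2/160}$.

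The number of pairs of label grids is $q_1^{2N_1}q_2^{2N_2}\le\theta^{-N_1N_2/250}$. Since $N_1N_2\ell\to\infty$, a union bound shows that, with probability $1-o(1)$, no grid with spread labels is ambiguous.

It remains to bound the probability that a random grid is not spread. We have $N_1=O(\log q)$ and $N_2\le1001\log q_1/\ell$. For large $q$, the probability of more than $N_1/40$ repeated rows is at most
$$2^{N_1}(N_1/q_1)^{N_1/40}\le q_1^{-N_1/80}\le e^{-N_1N_2\ell/80080}.$$
The same bound holds for columns. The sum of the two is at most $\min\{2^{-20},e^{-\sigma N_1N_2}\}$ for large $q$. ∎

**Corollary 1.** *Consider the plain setting with alphabets of size $q$, and let $2\le m\le q$. Each of the following holds with probability $1-o(1)$ as $q\to\infty$.*

*(i) For a uniformly random $m$-valued function, $\mathcal R[0]=\mathcal R_{\mathsf{SW}}$ for every $p\in\mathcal P(m^c)$.*

*(ii) If also $m\ge3^{1/c}$ and $p$ is uniformly random on the probability simplex, then $\mathcal R[0]=\mathcal R_{\mathsf{SW}}$.*

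*(iii) Let $f$ be obtained from any real function by adding to each entry of its table an independent uniform number from $[-\eta,\eta]$, where $\eta>0$. Then $\mathcal R[\epsilon]=\mathcal R_{\mathsf{SW}}$ for every $\epsilon\le\eta/(2m)$ and every $p\in\mathcal P(m^c)$.*

*(iv) Fix $k\ge2$. For a uniformly random $m$-valued function of $k$ separately encoded sources, the rate region at $\epsilon=0$ is the $k$-encoder Slepian-Wolf region for every source with $\max p/\min p\le m^{c/2}$.*

*Proof.* For (i), apply Thm. 2 with $f=g$, $r=0$, and $\theta=1/m$. For (iii), take $r=\eta/m$ instead.

For (ii), write $p(x,y)\propto E_{xy}$ with i.i.d. unit exponential variables $E_{xy}$. For $x\ne x'$, the averages over $y$ of $E_{xy}$, $E_{xy}^2$, and $E_{xy}\log(E_{xy}/E_{x'y})$ have means $1$, $2$, and $1$. The summands have finite sixth moments, so each average deviates by a fixed amount with probability $O(q^{-3})$. By a union bound, the two quantities in (1) converge in probability to $1$ and $2$, uniformly over distinct rows, and likewise for columns. So $p\in\mathcal P(3)$ with probability $1-o(1)$, and (i) applies.

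For (iv), regard the last $k-1$ sources as a single source. Any $k$-encoder code becomes a two-encoder code for a $q\times q^{k-1}$ table, and the source lies in $\mathcal P(m^c)$. By Thm. 2, the entropy of all the sources given all the messages is $o(n)$. Hence, for every set $\mathcal S$ of encoders,
$$n\sum_{i\in\mathcal S}R_i\ge H(M_{\mathcal S}|\mathbf X_{\mathcal S^c})=nH(X_{\mathcal S}|X_{\mathcal S^c})-o(n).$$
Slepian-Wolf coding achieves these bounds. ∎

In (i), (iii), and (iv), the source may be chosen after the function is revealed.

### B. A Limit on the Dependence

Some bound on $\Lambda$ is necessary.

**Proposition 1.** *Consider the plain setting with alphabets of size $q\ge2$. If two cells in different rows and different columns match, then $\mathcal R[\epsilon]\ne\mathcal R_{\mathsf{SW}}$ for some $p\in\mathcal P(5q)$.*

*Proof.* Let the cells be $(1,1)$ and $(2,2)$. Give each of them weight $4q$, give every other cell weight $1$, and divide by the total weight $\Sigma$. Every conditional probability is at least $1/(5q)$, and the sum in (1) is at most $q$. So $p\in\mathcal P(5q)$.

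Let $\tilde X,\tilde Y$ be the sources with symbols $1$ and $2$ merged, and let $V=\mathbb 1_{\{X=2\}}-\mathbb 1_{\{Y=2\}} \bmod 3$. The triple $(\tilde X,\tilde Y,V)$ determines $(X,Y)$, except that it does not separate $(1,1)$ from $(2,2)$. In that case the decoder outputs the midpoint of the two function values.

Send $(\tilde X,\tilde Y)$ by Slepian-Wolf coding, and then $V$ by a common linear code [4], [21]. This achieves the sum rate
$$H(\tilde X,\tilde Y)+2H(V|\tilde X,\tilde Y)=H(X,Y)+H(V|\tilde X,\tilde Y)-\frac{8q\log2}{\Sigma}.$$
It is less than $H(X,Y)$, because
$$\Sigma\cdot H(V|\tilde X,\tilde Y)\le4(q-2)\log2+2+2\log(8q+2)<8q\log2.\qquad∎$$

A random $q$-valued table has two equal diagonal entries with probability $1-q!/q^q$. For $m=q$, the exponent in Cor. 1(i) therefore cannot exceed one.

## V. Explicit Functions

Let $F(x,y)=\sum_{i,j=0}^hC_{ij}x^iy^j$ be a polynomial over a field, with $h\ge2$. Call it *asymmetric* if the matrix $C$ is invertible and the polynomial identity $F(ax+b,a'y+b')=F(x,y)$ holds only for $a=a'=1$ and $b=b'=0$.

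For instance, $x^2y^2+xy+x+1$ is asymmetric in every characteristic other than two. The coefficients of $x^2y^2$, $x^2y$, and $xy^2$ force $b=b'=0$. Those of $x$ and $xy$ then force $a=a'=1$.

**Theorem 3.** *Let $F$ be asymmetric, put $N=h^2+1$, and consider computing $F$ in the plain setting.*

*(i) Over the field $\mathbb F_q$ with $q\ge q_0(h)$, we have $\mathcal R[0]=\mathcal R_{\mathsf{SW}}$ for every $p\in\mathcal P(q^{1/(800N^2)})$.*

*(ii) Over $\mathbb R$, let both alphabets be $\{1/q,2/q,\dots,1\}$. For every $\Lambda\ge1$ there are $c_1>0$ and $q_0$, depending only on $F$ and $\Lambda$, such that $\mathcal R[\epsilon]=\mathcal R_{\mathsf{SW}}$ whenever $q\ge q_0$, $\epsilon\le c_1/q$, and $p\in\mathcal P(\Lambda)$.*

*Proof.* The proof is in App. B. ∎

The order $1/q$ in (ii) is sharp. Once $\epsilon\ge\max_{[0,1]^2}|\partial_xF|/(2q)$, two adjacent rows form a hyperedge compatible with every single column. The first rate can then be reduced below $H(X|Y)$.

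In the next example the optimal hyperedges overlap, and the region is larger than $\mathcal R_{\mathsf{SW}}$.

**Example 3.** Let $q$ be a large prime and $F=x^2y^2+xy+x+1$. Let $(\bar X,\bar Y)$ be any source allowed in Thm. 3(i). Set $X=(\bar X,U)$ and $Y=(\bar Y,V)$, where $U,V$ are uniform on $\{1,2,3\}$ and independent of each other and of the labels. Take $\epsilon=1/2$ and the real function
$$f=6\,[F(\bar X,\bar Y)\bmod q]+U+V.$$

Matching cells have equal values of $F$. Thus $f$ inherits the identifiability shown in App. B, with uniform reference pmfs, and Thm. 1 applies.

For each value of $Q$, one encoder must use singletons, which costs $\log3$ beyond its label. The other may use $\{1,2\}$ and $\{2,3\}$ within each label, at a minimum cost of $\frac23\log2$ [1, Ex. 4]. Hence $\mathcal R[1/2]$ is exactly
$$R_1\ge H(\bar X|\bar Y)+\tfrac23\log2,\qquad R_2\ge H(\bar Y|\bar X)+\tfrac23\log2,$$
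$$R_1+R_2\ge H(\bar X,\bar Y)+\tfrac23\log2+\log3.$$

## VI. Conclusion

For identifiable functions and full-support sources of limited dependence, no block code improves on hypergraph-based coding. This determines the rate region for almost every pair of a source and an $m$-valued function on alphabets of size $q\to\infty$, provided that $m\le q$ exceeds an absolute constant.

Two restrictions remain. For small $m$, and in particular for Boolean functions, Cor. 1 allows only weak dependence, and the range between $\Lambda=m^c$ and $\Lambda=5q$ is open. Also, Thm. 1 permits nontrivial hyperedges only among symbols that induce the same conditional distribution on the other source.

## Appendix A: Proof of Theorem 1(ii)

Take codes of rates $(R_1,R_2)$ with $\delta\to0$. Let $J$ be uniform on $\{1,\dots,n\}$ and independent of the sources. Put $(X,Y)=(X_J,Y_J)$ and $Q=(J,X^{J-1},Y_{J+1}^n)$. Then $Q$ is independent of $(X,Y)$. Given $(Q,X,Y)$, the remaining inputs $X_{J+1}^n$ and $Y^{J-1}$ are independent, with laws that depend only on $Q$. So the joint law factors as $p_{XY}\,p_Q\,p_{M_1|XQ}\,p_{M_2|YQ}$.

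The chain rule gives
$$R_1\ge\tfrac1nI(\mathbf X;M_1|\mathbf Y)\ge I(X;M_1|Y,Q), \tag{8}$$
and symmetrically for $R_2$. For any random variables,
$$I(X,Y;W)=I(X;W|Y)+I(Y;W|X)+I(X;Y)-I(X;Y|W). \tag{9}$$
By (2), $\mathbf X$ and $\mathbf Y$ are independent given their labels and $M$. Part (i) therefore gives $I(\mathbf X;\mathbf Y|M)\le H(\bar{\mathbf X},\bar{\mathbf Y}|M)=o(n)$. Applying (9) to $(\mathbf X,\mathbf Y,M)$, we obtain
$$R_1+R_2\ge I(X;M_1|Y,Q)+I(Y;M_2|X,Q)+I(X;Y)-o(1). \tag{10}$$

Next we replace the messages by hyperedges. Choose $\xi\to0$ with $\delta/\xi^2\to0$, and define
$$W_1=\{x:\mathbb P[X=x|M_1,Q]\ge\xi\},\qquad W_2=\{y:\mathbb P[Y=y|M_2,Q]\ge\xi\}.$$
By data processing, (8) and (10) remain lower bounds on the rates with $W_i$ in place of $M_i$. Also, $\mathbb P[X\notin W_1]\le|\mathcal X|\xi$ and $\mathbb P[Y\notin W_2]\le|\mathcal Y|\xi$.

The posterior of $(x,y)$ given $(M,Q)$ is proportional to
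$$\frac{p(x,y)}{p(x)p(y)}\,\mathbb P[X=x|M_1,Q]\,\mathbb P[Y=y|M_2,Q].$$
On $W_1\times W_2$ it is therefore at least $\kappa\xi^2$, where $\kappa>0$ depends only on $p$. If $W_1,W_2$ are incompatible, the decoder errs on one of these cells. So incompatibility has probability at most $\delta/(\kappa\xi^2)\to0$.

To each pair of channels from symbols to subsets, associate the triple
$$\big(I(X;W_1|Y),\ I(Y;W_2|X),\ \mathbb P[X\notin W_1,\ \text{or }Y\notin W_2,\ \text{or }W_1,W_2\text{ incompatible}]\big).$$
These triples form a compact set, so their convex hull is compact. The $Q$-averaged triples of our codes have a limit point whose third coordinate is zero. That point is a finite convex combination of triples with third coordinate zero. It yields $(Q,W_1,W_2)$ admissible in Def. 1 with
$$R_1\ge I(X;W_1|Y,Q),\qquad R_2\ge I(Y;W_2|X,Q),$$
$$R_1+R_2\ge I(X;W_1|Y,Q)+I(Y;W_2|X,Q)+I(X;Y).$$
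By (9), the last expression is at least $I(X,Y;W_1,W_2|Q)$.

Finally, fix a value of $Q$. Since $p$ is positive, every hyperedge used by one encoder is compatible with every hyperedge used by the other. If $y,y'$ lie in a used hyperedge, then $(x,y)$ matches $(x,y')$ for all $x$, and the row property forces $\bar y=\bar y'$. Thus $W_2$ determines $\bar Y$.

Given $Q$, we have the Markov chain $W_1-\bar Y-Y-W_2$. Hence $H(W_1|W_2,Q)=H(W_1|Y,Q)$, and so $I(X;W_1|W_2,Q)=I(X;W_1|Y,Q)$. The second rate is symmetric. This proves $(R_1,R_2)\in\mathcal R_{\mathsf G}[\epsilon]$.

If every symbol is its own label, the same argument shows that all usable hyperedges are singletons, so $\mathcal R_{\mathsf G}[\epsilon]=\mathcal R_{\mathsf{SW}}$. ∎

## Appendix B: Proof of Theorem 3

We first show that an $N\times N$ grid with distinct rows and distinct columns is determined by its table. The table equals $UCV^{\mathsf T}$, where $U=(x_i^l)$ and $V=(y_j^l)$ are $N\times(h+1)$ Vandermonde matrices of full column rank.

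Suppose it also equals $U'CV'^{\mathsf T}$ for another grid. The table has rank $h+1$, so $U'$ and $U$ have the same column space. Hence $x_i'=P_1(x_i)$ and $(x_i')^h=\tilde P(x_i)$ for polynomials of degree at most $h$. The polynomial $P_1^h-\tilde P$ has degree at most $h^2$ and has $N$ roots, so it vanishes. Thus $P_1$ is affine. Similarly, $y_j'=P_2(y_j)$ with $P_2$ affine.

The polynomial $F(P_1(x),P_2(y))-F(x,y)$ has degree at most $h$ in each variable and vanishes on the grid, so it is zero. Asymmetry shows that the two grids are equal.

(i) For $x\ne x'$, the polynomial $F(x,\cdot)-F(x',\cdot)$ is nonzero because $C$ is invertible. So two rows agree in a fraction at most $h/q$ of the columns, and likewise for two columns. A random $N\times N$ grid has a repeated row or column with probability at most $N^2/q$. For large $q$, $F$ is therefore identifiable with $\gamma=1/2$ and $\sigma=\log q/(2N^2)$. Thm. 1 gives the claim.

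(ii) Take $\gamma=1/2$ and $\sigma=1+400\log\Lambda$. It suffices to show that the probabilities in Def. 3, with $N_1=N_2=N$, tend to zero as $q\to\infty$ and $\epsilon q\to0$.

For the row property, write $F(x,y)-F(x',y)=(x-x')G_{x,x'}(y)$. The coefficient vector of $G_{x,x'}$ has the form $(0,1,\ast,\dots,\ast)C$, which is nonzero. As $(x,x')$ ranges over $[0,1]^2$, these polynomials form a compact set that excludes zero. The set $\{y\in[0,1]:|G_{x,x'}(y)|\le2\epsilon q\}$ is thus a union of boundedly many intervals whose total length tends to zero uniformly. The fraction of alphabet points in it also tends to zero. Columns are treated in the same way.

For the grid property, let $\Phi$ map a grid in $[0,1]^{2N}$ to its table. We claim that the derivative of $\Phi$ is injective at any grid with distinct rows and distinct columns. Suppose $\dot UCV^{\mathsf T}+UC\dot V^{\mathsf T}=0$. Since $CV^{\mathsf T}$ has a right inverse, the columns of $\dot U$ lie in the column space of $U$. Therefore $\dot x_i=P_1(x_i)$ and $hx_i^{h-1}\dot x_i=\tilde P(x_i)$, with both polynomials of degree at most $h$. As $N>2h-1$, $P_1$ is affine. Similarly, $\dot y_j=P_2(y_j)$ with $P_2$ affine.

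Now $P_1(x)\partial_xF+P_2(y)\partial_yF$ vanishes on the grid, and hence identically. The flow of this vector field consists of affine symmetries of $F$. So $P_1=P_2=0$, which proves the claim.

Fix $\xi>0$, and let $\mathcal K_\xi$ be the compact set of grids in which any two rows, and any two columns, are at least $\xi$ apart. There is $\kappa>0$ such that
$$\|\Phi(u)-\Phi(u')\|_\infty\ge\kappa\|u-u'\|_\infty\qquad\text{for all }u\in\mathcal K_\xi,\ u'\in[0,1]^{2N}.$$
Otherwise, a convergent sequence of counterexamples would produce either a second grid with the same table as a grid in $\mathcal K_\xi$, or a nonzero vector in the kernel of the derivative.

Distinct grids over the alphabets differ by at least $1/q$. If $2\epsilon q<\kappa$, no grid in $\mathcal K_\xi$ is ambiguous. A random grid lies outside $\mathcal K_\xi$ with probability at most $N^2(2\xi+1/q)$. Since $\xi$ is arbitrary, the proof is complete. ∎

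## References

[1] S. Basu, D. Seo, and L. R. Varshney, "Hypergraph-based source codes for function computation under maximal distortion," arXiv:2204.02586, 2022.

[2] H. Yamamoto, "Wyner-Ziv theory for a general function of the correlated sources," *IEEE Trans. Inf. Theory*, 1982.

[3] A. Orlitsky and J. R. Roche, "Coding for computing," *IEEE Trans. Inf. Theory*, 2001.

[4] J. Körner and K. Marton, "How to encode the modulo-two sum of binary sources," *IEEE Trans. Inf. Theory*, 1979.

[5] T. S. Han and K. Kobayashi, "A dichotomy of functions $F(X,Y)$ of correlated sources $(X,Y)$ from the viewpoint of the achievable rate region," *IEEE Trans. Inf. Theory*, 1987.

[6] D. Slepian and J. K. Wolf, "Noiseless coding of correlated information sources," *IEEE Trans. Inf. Theory*, 1973.

[7] S. Kuzuoka and S. Watanabe, "A dichotomy of functions in distributed coding: An information spectral approach," arXiv:1408.5971, 2014.

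[8] S. Watanabe, "A classification of functions in multiterminal distributed computing," arXiv:1712.02985, 2017.

[9] R. Ahlswede and I. Csiszár, "To get a bit of information may be as hard as to get full information," *IEEE Trans. Inf. Theory*, 1981.

[10] M. Sefidgaran and A. Tchamkerten, "On computing a function of correlated sources," arXiv:1107.5806, 2011.

[11] S. I. Gel'fand and M. S. Pinsker, "Coding of sources on the basis of observations with incomplete information," *Probl. Peredachi Inf.*, 1979.

[12] C. Nair and Y. N. Wang, "On optimal weighted-sum rates for the modulo sum problem," in *Proc. IEEE Int. Symp. Inf. Theory*, 2020.

[13] Y. Tsujino and S. Watanabe, "The condition for structured coding to improve random coding in the binary modulo-sum problem," arXiv:2606.25570, 2026.

[14] J. Chen, H. Sun, and Y. Xu, "Rate region of two-terminal source coding at low distortions," arXiv:2612.09050, 2026.

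[15] S.-Y. Tung, "Multiterminal source coding," Ph.D. dissertation, Cornell University, 1978; T. Berger, "Multiterminal source coding," in *The Information Theory Approach to Communications*, Springer, 1977.

[16] D. Yuan, T. Guo, Z. Huang, and S. Jin, "Distributed approximate computing with constant locality," arXiv:2312.04141, 2023.

[17] R. Raz, "A parallel repetition theorem," *SIAM J. Comput.*, 1998.

[18] B. Szegedy, "An information theoretic approach to Sidorenko's conjecture," arXiv preprint, 2014.

[19] A. Kolchinsky and B. D. Tracey, "Estimating mixture entropy with pairwise distances," *Entropy*, 2017.

[20] A. H. Kaspi, "Two-way source coding with a fidelity criterion," *IEEE Trans. Inf. Theory*, 1985.

[21] R. Ahlswede and T. S. Han, "On source coding with side information via a multiple-access channel and related problems in multi-user information theory," *IEEE Trans. Inf. Theory*, 1983.
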